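# From the Tangent Kernel to Polynomial Regression: The Long-Time Limits of Regularized Neural Network Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks are commonly described by two kernels, the Neural Tangent Kernel (NTK) and the Neural Network Gaussian Process (NNGP) kernel. It has been proposed that adding a multiple of the initial or current parameters to the gradient carries training from the first kernel to the second. We determine where these dynamics actually lead, for networks of any fixed depth with smooth activations such as tanh, GELU and SiLU. The network first reaches the NTK predictor. While still fitting the data, it then forgets its initialization and becomes a deterministic polynomial interpolant of the smallest available degree. For odd activations, this polynomial is explicit and depends on neither the activation nor the depth. Afterwards the network visits the least-squares polynomials in order of decreasing degree, at explicit times. The result holds at finite width, uniformly in the regularization strength, up to the time scale on which the learned weights become comparable to the decayed initialization. In particular, weight decay can produce delayed exact generalization without feature learning.

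**Keywords:** Neural Network Learning, Neural Tangent Kernel, Weight Decay, Parameter Initialization, Polynomial Regression, Grokking

## 1. Introduction

Kernel methods give two descriptions of a wide neural network. The NNGP kernel describes Bayesian inference [2, 3], and the NTK describes gradient descent [4, 5]. They make different predictions, so one would like to know whether a single training run can pass from one to the other.

Zhang, Chen, Tian and Lu [1] proposed that it can. They add to the gradient a multiple $\lambda$ of the initial parameters, or of the parameters at a later time. Ordinary weight decay is a special case. They argue that the resulting kernel resembles the NTK at finite times and tends to the NNGP kernel. The underlying question is basic: *what function does a wide network compute once the regularizer has had time to act?*

For homogeneous networks, shrinking the weights only multiplies the tangent kernel by a scalar [7]. Under small weight decay, the kernel predictor then persists until feature learning begins [8]. The usual smooth activations are not homogeneous, and we show that their behavior is different. Table 1 summarizes the comparison.

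**Table 1.** Regularized training of wide networks before feature learning.

| Property | Proposal of [1] | Homogeneous networks [7, 8] | Smooth networks (this work) |
|---|---|---|---|
| Early behavior | NTK | NTK | NTK (Theorem 1) |
| Later behavior | NNGP | same kernel, rescaled | polynomial interpolation, then least squares of decreasing degree (Theorem 1) |
| Kernel eigenvalues | bounded below | one common decay rate | one rate for each degree (Theorem 2) |

In this paper, we describe the predictor through all of these phases. The limits are classical polynomial estimators, and the NNGP predictor does not appear among them. The proof has to handle two difficulties. The kernel becomes singular at several different rates while the dynamics retains a memory of earlier kernels. Moreover, the rescaled weights travel a distance of almost $\sqrt n$ at width $n$, far outside the bounded neighborhoods of the usual NTK analysis.

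Section 2 fixes notation and reviews earlier work. Section 3 states the main theorem and its consequences. Section 4 treats the spectrum of the kernel and the lifetime of the polynomial regime. Section 5 concludes. All proofs are in the appendix.

## 2. Preliminary

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The pseudoinverse of $R$ is $R^+$, and $\odot$ is the coordinatewise product.

Inputs lie in a compact set $\mathcal X\subset\mathbb R^d$, and $\|f\|_{\mathcal X}=\sup_{\mathcal X}|f|$. We fix distinct inputs $X=(x_1,\dots,x_N)$ in $\mathcal X$ and labels $y\in\mathbb R^N$. For $k\ge1$, let $\mathcal P_k$ be the space of polynomials of degree at most $k$, regarded as functions on $\mathcal X$. We use the convention $\mathcal P_0=\{0\}$.

### 2.1 NNGP and NTK

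Put $\bar x=(x,1)$, so that the first layer has a bias. The network has $L\ge1$ hidden layers of width $n$:
$$
h^1=W^1\bar x,\qquad h^{l+1}=n^{-1/2}W^{l+1}\phi(h^l),\qquad f(x;\Theta)=h^{L+1}\in\mathbb R .
$$
Here $\Theta=(W^1,\dots,W^{L+1})$, and the entries of the initialization $\Theta_0$ are independent standard Gaussians. The loss is $\mathcal L(\Theta)=\frac12|f(X;\Theta)-y|^2$.

The NNGP kernel is the limiting covariance of $f(\cdot;\Theta_0)$. The tangent kernel matrix is $K(\Theta)=J(\Theta)J(\Theta)^\top$, where $J$ is the Jacobian of $f(X;\cdot)$. The NTK predictor is
$$
f_{\rm NTK}(x)=f(x;\Theta_0)+\nabla f(x;\Theta_0)\cdot J(\Theta_0)^+\big(y-f(X;\Theta_0)\big).
$$

### 2.2 Related Studies

Avidan et al. [6] connect the NTK and NNGP through Langevin dynamics, using methods of statistical physics. There, injected noise maintains the scale of the weights. The dynamics of [1] contain no noise.

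Lewkowycz and Gur-Ari [7] analyze weight decay in infinitely wide homogeneous networks. Lyu et al. [8] explain delayed generalization, or grokking [9], as a transition from a kernel regime to a rich regime, again for homogeneous models. Boursier et al. [10] show that, for a fixed model, small weight decay induces a slow flow that decreases the norm along the interpolation manifold. The same slow time scale is studied for deep networks of finite width in [11]. Here we compute the predictor selected on this time scale by a wide, randomly initialized, nonhomogeneous network.

Polynomial limits are known for *static* kernel methods. Interpolants with increasingly flat kernels can converge to polynomials [12], including the least interpolant of de Boor and Ron [13, 14]. Barthelmé et al. [15, 16] obtain the corresponding spectra and regression limits. Abbe et al. [17] and Pushkin et al. [18] prove a minimum-degree bias for random feature models. These results concern a prescribed kernel or feature map, whereas we follow a network in which every layer is trained.

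We borrow the scaling by polynomial degree from [15]. Our control of individual neurons follows the idea of the neural tangent hierarchy of Huang and Yau [19], in the language of Yang's tensor programs [20]. The use of such control to bound the Hessian goes back to Liu et al. [21].

## 3. The Polynomial Limits

We consider two flows, distinguished by an index $\iota$:
$$
\frac{d\Theta_t}{dt}=-\nabla\mathcal L(\Theta_t)-\lambda\Theta_t\quad(\iota=0),
\qquad
\frac{d\Theta_t}{dt}=-\nabla\mathcal L(\Theta_t)-\lambda\Theta_0\quad(\iota=1).
\tag{1}
$$
The first is weight decay, and the second is the basic flow of [1]. Without the loss, they would give $\Theta_t=\sigma\Theta_0$, with $\sigma=e^{-\lambda t}$ and $\sigma=1-\lambda t$ respectively. For the second flow we take $t<1/\lambda$. Define the *slow time* $s=\log(1/\sigma)$, and write $f_t=f(\cdot;\Theta_t)$.

Let $\alpha_k=\phi^{(k)}(0)/k!$.

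**(A1)** The activation is smooth, and each derivative of positive order is bounded. Moreover, $\alpha_0=0$, $\alpha_1\ne0$, and no two consecutive coefficients $\alpha_k$ vanish.

This covers tanh, erf, sine, arctan, GELU, SiLU and centered softplus. We call $\mathcal D=\{k:\alpha_k\neq0\}$ the set of *available degrees*. For $k\in\mathcal D$, let $k^-$ be the preceding available degree, with $1^-=0$. Let $m$ be the smallest available degree such that $\mathcal P_m$ can interpolate arbitrary labels on $X$.

**(A2)** An element of $\mathcal P_{m^-}$ that vanishes on $X$ vanishes on $\mathcal X$.

This holds almost surely for independent inputs with a density on a ball, a cube or a sphere of positive dimension. Indeed, every polynomial evaluation map then has maximal rank, and the one on $\mathcal P_{m^-}$ is not surjective.

For available $k<m$, let $p_k\in\mathcal P_k$ be the least-squares fit to the data. It is unique by (A2). Put $p_0=0$.

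### 3.1 The Existence of the Limits

For $k\in\mathcal D$ with $k\le m$, define the transition times and the horizon by
$$
s_k=\frac{\log(1/\lambda)}{2(L+k-1)+\iota},\qquad s_*=\frac{\log n}{2(L+m)} .
$$
Higher degrees have earlier transition times. Let $k(s)$ be the largest such $k$ with $s<s_k$, or $0$ if there is none. Let $\Delta(s)$ be the distance from $s$ to the set consisting of $0$ and the times $s_k$.

**Theorem 1.** *Assume (A1) and (A2). There is a deterministic polynomial $p_m\in\mathcal P_m$ with $p_m(X)=y$ that has the following property. For $\varepsilon,\delta\in(0,1)$, there are constants $C,c>0$ such that, for all sufficiently large $n$, with probability at least $1-\delta$, the statements below hold simultaneously for both flows, all $\lambda\in(0,1)$, and all times with $s\le(1-\varepsilon)s_*$.*

*(i) If $s\le1$, then*
$$\|f_t-f_{\rm NTK}\|_{\mathcal X}\le C\big(e^{-ct}+\lambda+s+n^{-\varepsilon/4}\big).$$

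*(ii) At every time in the stated range,*
$$\boxed{\ \|f_t-p_{k(s)}\|_{\mathcal X}\le C\big(e^{-\Delta(s)/4}+n^{-\varepsilon/4}\big).\ }$$

*(iii) If $s\le s_m$, then $|f_t(X)-y|\le C(e^{-ct}+e^{s-s_m})$.*

*The polynomial $p_m$ is the same for both flows. It equals $p_{m^-}$ whenever the latter interpolates. Neither $p_m$ nor the constants depend on $n$, $\lambda$ or $t$.*

For small $\lambda$, the network is therefore close to the NTK predictor when $1\ll t\ll1/\lambda$. Over a bounded interval of slow time it moves to $p_m$, keeping the data fitted. At time $s_m$ it gives up interpolation and becomes $p_{m^-}$. It then loses one available degree at each transition. Each plateau has length of order $\log(1/\lambda)$ in slow time, while each transition has bounded length at any fixed accuracy.

For fixed $\lambda$ and weight decay, letting $n\to\infty$ and then $t\to\infty$ gives the zero function. Thus the predictor does not approach the NNGP predictor in the order of limits used in [1].

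The idea of the proof is to write $\Theta_t=\sigma\xi$. Polynomials of degree $k$ first enter $f(\cdot;\sigma\xi)$ at order $\sigma^{L+k}$, whatever the value of $\xi$. The loss can maintain such a component exactly as long as $\sigma^{2(L+k-1)+\iota}\gg\lambda$. One energy inequality controls all degrees at once. Appendix B gives the full proof.

### 3.2 Examples and Corollaries

**Example related to odd activations.** For tanh, erf, sine and arctan, the interpolant has a closed description.

**Corollary 1.** *If $\phi$ is also odd, then $p_m$ is the restriction to $\mathcal X$ of any solution of*
$$
\min\Big\{\sum_{|\nu|\in\{m-1,m\}}\nu!\,c_\nu^2\ :\ \sum_{|\nu|\le m}c_\nu x_i^\nu=y_i\ \text{ for } i=1,\dots,N\Big\},
$$
*where $\nu$ ranges over multi-indices and $|\nu|$ is the total degree. In particular, $p_m$ depends on neither the activation nor the depth.*

For instance, take six points on an interval, one hidden tanh layer, weight decay, and a sufficiently large width. In units of $\lambda^{-1}\log(1/\lambda)$, the network is the Lagrange interpolant until time $1/10$. It is the least-squares cubic until time $1/6$, and the regression line until time $1/2$.

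**Example related to delayed generalization.** Polynomial targets are recovered exactly in the limit, long after the data are fitted.

**Corollary 2.** *Suppose that $y=p(X)$ for some $p\in\mathcal P_{m^-}$. On the event of Theorem 1, for $s\le\min\{s_m/2,(1-\varepsilon)s_*\}$,*
$$
|f_t(X)-y|\le C(e^{-ct}+e^{-s_m/2}),\qquad \|f_t-p\|_{\mathcal X}\le C(e^{-\lambda t/4}+n^{-\varepsilon/4}).
$$

This follows from Theorem 1, since $p_m=p$ and $\Delta(s)=s\ge\lambda t$ in this range.

The delay is real. For $1\ll t\ll1/\lambda$, the prediction at $x\notin X$ is close to $f_{\rm NTK}(x)$, which is asymptotically Gaussian [5]. Its variance is positive because the NNGP matrix on $X\cup\{x\}$ is positive definite, as shown in the proof of Lemma 2.

The same mechanism can be harmful. For an even number of equispaced inputs and an odd activation, $p_m$ is the Lagrange interpolant, so weight decay reproduces Runge's phenomenon.

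## 4. Kernel Spectrum and Lifetime

We first describe the tangent kernel along the trajectory. Let $V_k=\{p(X):p\in\mathcal P_k\}$. For available $k\le m$, let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k^-}^\perp$. These projections sum to the identity. All sums over $k$ below run over these degrees.

**Theorem 2.** *On the event and time range of Theorem 1,*
$$
c\sum_k\sigma^{2(L+k-1)}\Pi_k\preceq K(\Theta_t)\preceq C\sum_k\sigma^{2(L+k-1)}\Pi_k
$$
*and*
$$
(1-Cn^{-\varepsilon/4})K(\sigma\Theta_0)\preceq K(\Theta_t)\preceq(1+Cn^{-\varepsilon/4})K(\sigma\Theta_0).
$$

The smallest eigenvalue is thus of order $\sigma^{2(L+m-1)}$. Even in its weakest directions, the kernel agrees with that of an untrained network, which does not depend on the labels. In this sense Corollary 2 involves no feature learning.

Second, we explain the horizon $s_*$. Each matrix of the decayed initialization $\sigma\Theta_0$ has operator norm of order $\sigma\sqrt n$, so this is the natural scale for the learned displacement.

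**Theorem 3.** *Suppose in addition that $\Pi_my\ne0$.*

*(i) There is a constant $C_1$ such that, on the event of Theorem 1 and for $C_1\le s\le\min\{s_m-C_1,(1-\varepsilon)s_*\}$,*
$$
c\,e^{(L+m)(s-s_*)}\le\frac{|\Theta_t-\sigma\Theta_0|}{\sigma\sqrt n}\le C\,e^{(L+m)(s-s_*)} .
$$

*(ii) If $L=1$, every network with $|f(X;\Theta)-y|\le|\Pi_my|/2$ has a neuron whose incoming and outgoing weights have joint norm at least $ce^{-s_*}$.*

With high probability, all neurons of $\sigma\Theta_0$ in part (ii) have norm $O(e^{-s}\sqrt{\log n})$. After time $(1+\varepsilon)s_*$, a network that still fits the data must therefore contain a neuron that exceeds all of them by a power of $n$.

## 5. Conclusions

For wide smooth networks, the regularized flows (1) lead from the NTK predictor to polynomial interpolation, and then through polynomial regressions of decreasing degree. We identified the limits, their transition times, and the time scale on which this description ends.

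The results concern gradient flow, the square loss, and a fixed data set on which the constants depend. Only the first layer carries a bias. We do not describe the feature-learning phase after $s_*$, or the second flow after $t=1/\lambda$.

# Appendix

Throughout, $\kappa=L+m\ge2$. Constants do not depend on $n$, $\lambda$ or time.

## A. Estimates for the Rescaled Network

For $\sigma\in[0,1]$, put
$$\phi_l(z)=z\int_0^1\phi'(\tau\sigma^lz)\,d\tau .$$
This equals $\sigma^{-l}\phi(\sigma^lz)$ for $\sigma>0$. It is smooth in $(\sigma,z)$, with derivatives of polynomial growth in $z$. For parameters $\xi=(W^1,\dots,W^{L+1})$, define
$$
z^1=W^1\bar x,\quad a^l=\phi_l(z^l),\quad z^{l+1}=n^{-1/2}W^{l+1}a^l,\quad g(x,\sigma,\xi)=z^{L+1}.
$$
Then $f(x;\sigma\xi)=\sigma^{L+1}g(x,\sigma,\xi)$. From now on, $\nabla$ acts on $\xi$. Let $g_j(x,\xi)$ be the coefficient of $\sigma^{j-1}$ in the Taylor expansion of $g$ at $\sigma=0$.

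Let $w_i$ be the rows of $W^1$, and set
$$
\bar c^{\,\top}=W^{L+1}(n^{-1/2}W^L)\cdots(n^{-1/2}W^2),\qquad T_j(x)=n^{-1/2}\sum_i\bar c_i(w_i\cdot\bar x)^j .
$$

**Lemma 1.** *For every $\xi$, the difference $g_j-\alpha_1^{L-1}\alpha_jT_j$ is a polynomial in $x$ of degree at most $j-1$. It vanishes for $j=1$, and has degree at most $j-2$ if $\phi$ is odd. In particular, $g_j\in\mathcal P_{k^-}$ whenever $j<k$ and $k\in\mathcal D$.*

*Proof.* Give the *defect* $j-r$ to a term of order $\sigma^{j-1}$ that is homogeneous of degree $r\ge1$ in $\bar x$. The vector $z^1$ has defect zero. The formal expansion of $\phi_l(z)$ is $\sum_{p\ge1}\alpha_p\sigma^{l(p-1)}z^p$. Its $p$-th term adds the defects of its factors and contributes a further $(l-1)(p-1)$.

Defects are therefore nonnegative, and they are even when $\phi$ is odd. The terms of defect zero are those that use $p=1$ in every layer $l\ge2$. They sum to $\alpha_1^{L-1}\alpha_jT_j$. For the last assertion, note that $j\notin\mathcal D$ implies $j-1\in\mathcal D$. ∎

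Define
$$
D=\sum_k\sigma^{L+k}\Pi_k,\qquad G(\sigma,\xi)=\sum_k\sigma^{1-k}\Pi_k\,g(X,\sigma,\xi),
$$
and let $R(\sigma,\xi)$ be the Jacobian of $G$ in $\xi$. Then $f(X;\sigma\xi)=DG$.

By Lemma 1, $\Pi_kg_j(X,\xi)=0$ for $j<k$. For $k\ge2$, Taylor's formula gives
$$
\Pi_kG=\int_0^1\frac{(1-\tau)^{k-2}}{(k-2)!}\,\Pi_k(\partial_\sigma^{k-1}g)(X,\tau\sigma,\xi)\,d\tau .
\tag{2}
$$
Thus $G$ and $R$ extend smoothly to $\sigma=0$. Put $R_0=R(0,\Theta_0)$.

**Lemma 2.** *(a) For $j\le m$, the random variable*
$$\sup_{x\in\mathcal X,\ \sigma\in[0,1]}\big(|\partial_\sigma^jg|+|\nabla\partial_\sigma^jg|\big)(x,\sigma,\Theta_0)$$
*has every moment bounded uniformly in $n$.*

*(b) For some $c>0$, with probability tending to one, $R(\sigma,\Theta_0)R(\sigma,\Theta_0)^\top\succeq2cI$ for all $\sigma\in[0,1]$.*

*Proof.* (a) Let $\dot W$ be an independent copy of $\Theta_0$. Directional derivatives along $\dot W$ satisfy
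$$\dot z^1=\dot W^1\bar x,\qquad \dot z^{l+1}=n^{-1/2}(\dot W^{l+1}a^l+W^{l+1}\dot a^l).$$
Given the lower layers, each coordinate of any $(x,\sigma)$-derivative of $z^{l+1}$ or $\dot z^{l+1}$ is a centered Gaussian. Its variance is an average of squares of coordinates from the preceding layer. Induction bounds all moments, uniformly for $(x,\sigma)$ in a compact box.

For any smooth scalar function $F$, the variable $\nabla F\cdot\dot W$ is conditionally Gaussian with variance $|\nabla F|^2$. This gives the moment bounds for gradients. Morrey's inequality in $(x,\sigma)$ gives the bounds for the suprema.

(b) Let $S_n(\sigma)\preceq RR^\top$ be the contribution of the readout weights. For fixed $\sigma>0$, the law of large numbers, applied layer by layer, gives $S_n(\sigma)\to S(\sigma)$ in probability, where
$$
\beta^\top S(\sigma)\beta=\gamma^\top\Sigma^L\gamma,\qquad \gamma=\sum_k\sigma^{1-k}\Pi_k\beta .
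$$
Here $\Sigma^0=(\bar x_i\cdot\bar x_j)$ and $\Sigma^l=\mathbb E\,\phi_l(Z)\phi_l(Z)^\top$ with $Z\sim\mathcal N(0,\Sigma^{l-1})$.

By (a) and (2), the Lipschitz constants of $S_n$ are tight. Hence $S$ extends continuously to $[0,1]$, and the convergence is uniform. It suffices to prove $S(\sigma)\succ0$ for each $\sigma$.

Let $\sigma>0$. If $\gamma^\top\Sigma^1\gamma=0$, then $\sum_i\gamma_i\phi(\sigma w\cdot\bar x_i)=0$ for all $w$. The Taylor term of degree $m$ shows that $\gamma\perp V_m=\mathbb R^N$. Thus $\Sigma^1\succ0$. If $\Sigma^{l-1}\succ0$, then $Z$ has full support, and $\Sigma^l\succ0$ because $\phi_l$ is nonconstant.

To treat $\sigma=0$, take $\beta\ne0$, and let $k$ be the largest degree with $\Pi_k\beta\ne0$. Apply Bessel's inequality to the first Gaussian chaos in layers $L,\dots,2$, and to the $k$-th chaos in layer one. This yields
$$
\gamma^\top\Sigma^L\gamma\ge\frac1{k!}\Big|\sum_i\gamma_i\,d_i\,\sigma^{k-1}\,\mathbb E\phi^{(k)}(\sigma w\cdot\bar x_i)\,\bar x_i^{\otimes k}\Big|^2,
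$$
where $w$ is standard Gaussian and $d_i$ is the product of the numbers $\mathbb E\phi_l'(Z_i)$ over $l\ge2$.

As $\sigma\to0$, we have $d_i\to\alpha_1^{L-1}$ and $\sigma^{k-1}\gamma\to\Pi_k\beta$. The right side tends to a positive multiple of $|\sum_i(\Pi_k\beta)_i\bar x_i^{\otimes k}|^2$. This is positive, because a nonzero element of $V_k$ is not orthogonal to $V_k$. ∎

The next lemma allows displacements of almost $\sqrt n$. For $\omega=(\tau,\sigma,x,j)$, with $\tau,\sigma\in[0,1]$, $x\in\mathcal X$ and $j\le m$, define the vector field
$$
Y_\omega(U)=\sqrt n\,\nabla\partial_\sigma^jg(x,\sigma,\Theta_0+\tau U).
$$
A path is *admissible with mass $\zeta$* if $U(0)=0$ and $U'(s)=\int Y_\omega(U(s))\,\mu_s(d\omega)$, for signed measures $\mu_s$ whose total variations have time integral at most $\zeta$. The measures may depend on $\Theta_0$ in any way.

**Lemma 3.** *Fix $\varepsilon_1,\varepsilon_2>0$. With probability tending to one, every admissible path with mass $n^{-\varepsilon_1}$ satisfies*
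$$
\|\nabla^2\partial_\sigma^jg(x,\sigma,\Theta_0+\tau U(s))\|\le n^{-1/2+\varepsilon_2}
$$
*for all $s$ and all $(\tau,\sigma,x,j)$ as above.*

*Proof.* A *program* is a finite list of vectors in $\mathbb R^n$, depending on $U$ and on finitely many parameters in a compact box. Each vector is obtained by one of the following rules, in which the weights are those of $\Theta_0+\tau U$ for some parameter $\tau$.

- (P1) Take a column of $W^1$, or take $(W^{L+1})^\top$.
- (P2) Apply coordinatewise a smooth function of earlier vectors and the parameters, all of whose derivatives have polynomial growth.
- (P3) Multiply an earlier vector by $n^{-1/2}W^l$ or its transpose, where $2\le l\le L$.
- (P4) Replace every coordinate of an earlier vector by the average of its coordinates.

Define the backward vectors by $c^L=(W^{L+1})^\top$, $b^l=\phi_l'(z^l)\odot c^l$ and $c^{l-1}=n^{-1/2}(W^l)^\top b^l$. The *base vectors* are the vectors (P1), together with $z^l,a^l,c^l,b^l$ for $l\le L$ and their $\sigma$-derivatives up to order $m$. They form a program that uses only (P1)–(P3). The blocks of $\sqrt n\nabla g$ are
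$$
b^1\bar x^\top,\qquad n^{-1/2}b^l(a^{l-1})^\top\ \ (2\le l\le L),\qquad (a^L)^\top .
\tag{3}
$$

Regard $Y_\omega$ as a derivation on functions of $U$. By (3), it maps a vector (P1) to a multiple of a base vector. On a vector (P3) it acts by
$$
Y_\omega(n^{-1/2}Wu)=n^{-1/2}W\,Y_\omega u+\tau\sum u_1\,\frac{u_2\cdot u}{n},
\tag{4}
$$
where the sum has boundedly many terms and $u_1,u_2$ are base vectors. Consequently, $Y_{\omega_p}\cdots Y_{\omega_1}u$ belongs to a program for every base vector $u$. We call it a *derivative of order $p$*.

*Step 1: bounds at $U=0$.* We claim that every program vector satisfies $\mathbb E\sup|u|_\infty^p\le n^{o(1)}$ for each $p$, where the supremum is over the parameters.

First fix the parameters and use induction along the list. Only (P3) needs an argument. A coordinate of the new vector is $n^{-1/2}w\cdot u$, where $w$ is row or column $i$ of $W^l$. Meyer's inequality [22, Section 1.5] states that, for a standard Gaussian vector $w$ and $1<p<\infty$,
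$$
\|w\cdot h-\operatorname{div}h\|_{L^p}\le C_p\big\||h|+\|D_wh\|_{\rm HS}\big\|_{L^p},
$$
with $C_p$ independent of the dimension. Apply it to $h=n^{-1/2}u$, conditionally on the other weights. We have $|h|\le|u|_\infty$ and $|\operatorname{div}h|\le\|D_wu\|_{\rm HS}$.

In an earlier step (P3) applied to a vector $u_1$, the explicit derivative in $w$ has Hilbert–Schmidt norm $0$, $n^{-1/2}|u_1|$ or $|(u_1)_i|$. By the chain rule, $\|D_wu\|_{\rm HS}$ is therefore bounded by a polynomial in the maximum norms of earlier vectors and in $n^{-1/2}\max_l\|W^l\|$. The last quantity has bounded moments.

Each coordinate thus has all moments $n^{o(1)}$. Taking the maximum over coordinates costs a factor $n^{1/p}$ in $L^p$, with $p$ arbitrarily large. These bounds are uniform in the parameters. Parameter derivatives at $U=0$ are again program vectors, so Morrey's inequality proves the claim.

*Step 2: a deterministic estimate.* Fix an integer $Q$. Suppose that, at some $U$ and for all parameters, the weight matrices have norm at most $C\sqrt n$, and all derivatives of order at most $Q$ have maximum norm at most $\Gamma\ge2$. We claim that all derivatives of order $p\le2Q$ have Euclidean norm at most $\sqrt n\,\Gamma^{C_Q}$.

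Use induction on $p$, and then on the position of the base vector in the list.

- For (P1), the derivative is a bounded multiple of one of lower order.
- For (P2), the chain rule gives products of derivatives of earlier vectors whose orders sum to $p$. At most one factor has order greater than $Q$. Bound a factor of highest order in Euclidean norm and the others in maximum norm.
- For (P3), iterate (4). One term is $n^{-1/2}W$ applied to a derivative of order $p$ of an earlier vector. All other terms have the form $u_1(u_2\cdot u_3)/n$, with factors of order less than $p$.

*Step 3: propagation along the path.* Take $Q=\lceil1/\varepsilon_1\rceil$ and $\Gamma=n^{\varepsilon_3}$, with $\varepsilon_3>0$ sufficiently small. By Step 1, with probability tending to one, all derivatives of order at most $2Q$ have maximum norm at most $\Gamma^{1/2}$ at $U=0$. We may also assume that the initial matrices have norm at most $3\sqrt n$.

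Stop the path when $|U|=\sqrt n$, or when a derivative of order at most $Q$ reaches maximum norm $\Gamma$. For such a derivative $u$, iterate the identity
$$u(U(s))=u(0)+\int_0^s\!\!\int(Y_\omega u)(U(s'))\,\mu_{s'}(d\omega)\,ds'$$
$Q$ times. Up to the stopping time, Step 2 gives
$$
|u(U(s))|_\infty\le Q\,\Gamma^{1/2}+n^{-\varepsilon_1Q}\sqrt n\,\Gamma^{C_Q}<\Gamma .
$$
By (3), we also have $|U|\le Cn^{1/2-\varepsilon_1}\Gamma^2<\sqrt n$. Hence the path is never stopped.

Finally, the chain rule bounds the operator norm of the $\xi$-derivative of each base vector by $\Gamma^C$. Differentiating (3) and its $\sigma$-derivatives gives
$$\|\nabla^2\partial_\sigma^jg\|\le n^{-1/2}\Gamma^C\le n^{-1/2+\varepsilon_2}.\qquad∎$$

**Lemma 4.** *For $j,k\le m$, the expectation of $\nabla g_j(x,\Theta_0)\cdot\nabla g_k(x',\Theta_0)$ converges as $n\to\infty$. With probability tending to one, this inner product is within $n^{-1/4}$ of that limit for all $x,x'\in\mathcal X$.*

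*Proof.* Each $g_j$ is a polynomial in the weights. By Wick's formula, the expectation is a Laurent polynomial in $\sqrt n$. It is bounded by Lemma 2, so it converges at rate $O(n^{-1/2})$.

Step 1 and the last paragraph of the proof of Lemma 3 give $\mathbb E\|\nabla^2g_j(x,\Theta_0)\|^4\le n^{-2+o(1)}$. By the Gaussian Poincaré inequality and Lemma 2, the inner product has variance at most $n^{-1+o(1)}$. Apply Chebyshev's inequality at finitely many pairs $(x,x')$ that determine polynomials of the relevant degree. ∎

## B. Full Proof of Theorem 1

Put
$$\bar s=(1-\varepsilon)s_*,\qquad \eta=n^{-1/2+\varepsilon/4},\qquad \mathcal E=e^{-\Delta(s)/4}+n^{-\varepsilon/4}.$$
Then $\eta e^{\kappa\bar s}=n^{-\varepsilon/4}$ and $\sigma\le\mathcal E$.

We work on an event of probability at least $1-\delta$ on which the variables in Lemma 2(a) are at most $C$, and the conclusions of Lemmas 2(b), 3 and 4 hold, with $\varepsilon_1=\varepsilon/3$ and $\varepsilon_2=\varepsilon/4$. This event does not depend on $\lambda$ or $\iota$.

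### B.1 The rescaled equations

Let $\xi=\Theta_t/\sigma$, $v=\xi-\Theta_0$ and $F=f_t(X)=DG(\sigma,\xi)$. Primes on these quantities denote derivatives in $s$. Since $J(\Theta_t)=\sigma^{-1}DR$, both flows become
$$
v'=\iota v+R^\top\beta,\qquad \beta=-\Lambda D(F-y),\qquad \Lambda=\lambda^{-1}\sigma^{\iota-2},\qquad v(0)=0 .
\tag{5}
$$
Define
$$
\ell(s)=\int_0^se^{\iota(s-r)}|\beta(r)|\,dr,\qquad B(s)=\exp\Big(\kappa\min(s,s_m)+\tfrac54(s-s_m)_+\Big).
$$
The logarithmic growth rate of $B$ lies between $5/4$ and $\kappa$.

For a constant $M$ to be chosen, stop the flow at time $\bar s$, or earlier if $\ell=MB$ or $\eta|v|=n^{-\varepsilon/8}$. By (2) and (5), the path $U(s)=e^{\iota(\bar s-s)}v(s)$ is admissible up to this time. For large $n$, its mass is at most
$$Cn^{-1/2}e^{\iota(\bar s-s)}\ell(s)\le CMn^{-\varepsilon/2}\le n^{-\varepsilon/3}.$$
Lemma 3 therefore bounds the Hessians by $\eta$ on the whole segment from $\Theta_0$ to $\xi$. Together with Lemma 2, this gives
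$$
\begin{gathered}
\|R-R(\sigma,\Theta_0)\|\le C\eta|v|,\qquad \|R-R_0\|\le C(\sigma+\eta|v|),\qquad cI\preceq RR^\top\preceq CI,\\
|G-Rv|\le C(1+\eta|v|^2),\qquad \sup_{x,\tilde\sigma,\ j\le m}|\partial_\sigma^jg(x,\tilde\sigma,\xi)|\le C(1+|v|).
\end{gathered}
\tag{6}
$$
These constants do not depend on $M$. In particular, $|v|\le C\ell$. Hence $\eta|v|\le CMn^{-\varepsilon/4}$, and the second stopping condition is never met for large $n$.

### B.2 One energy inequality for all degrees

Set
$$
\Lambda_k=\Lambda\sigma^{2(L+k)}=e^{-(2(L+k-1)+\iota)(s-s_k)},\qquad \theta_k=\frac{\Lambda_k}{1+\Lambda_k}.
$$
Introduce the moving target $y^*=\sum_k\theta_k\Pi_ky$, the error $E=F-y^*$, and the number $\rho=\sum_k\sigma^{-(L+k)}\theta_k$. Then $|\theta_k'|\le C\theta_k$, and
$$
\beta=-\Lambda DE+D^{-1}y^*,\qquad |D^{-1}y^*|\le C\rho .
\tag{7}
$$
Since $\theta_k^2/\Lambda_k\le\min(\Lambda_k,\Lambda_k^{-1})$, we have
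$$
\rho^2\le C\Lambda\sum_ke^{-2|s-s_k|},\qquad \rho\le CB .
\tag{8}
$$
For the second bound, use $\rho\le Ce^{\kappa s}$ before $s_m$. After $s_m$, use $\rho\le C\sqrt\Lambda$, together with $\sqrt{\Lambda(s_m)}=e^{\kappa s_m}$ and $\Lambda'\le2\Lambda$.

Let $A=\sum_k(L+k-\iota)\Pi_k\succeq I$. Differentiating $F=DG$ gives
$$
F'=-AF+D\big(-\sigma\partial_\sigma G+\iota(Rv-G)+RR^\top\beta\big).
$$
By (6) and (7), it follows that
$$
E'=-AE-\Lambda DRR^\top DE+Dw,\qquad |w|\le C\big(1+\rho+(\sigma+\eta|v|)|v|\big).
\tag{9}
$$
Taking the inner product with $E$ and using Young's inequality yields
$$
(|E|^2)'\le-2|E|^2-c\Lambda|DE|^2+\frac{|w|^2}{c\Lambda}.
\tag{10}
$$
Because $\Lambda'\le2\Lambda$, we also obtain
$$
(\Lambda|E|^2)'+c|\Lambda DE|^2\le|w|^2/c .
\tag{11}
$$

### B.3 The flow is not stopped early

Fix a constant $s_0\ge1$. Let $C_0,c_0$ denote constants that may depend on $s_0$ but not on $M$. On $[0,s_0]$, the matrix $D$ is comparable to $I$, and $\Lambda$ is comparable to $1/\lambda$. Equations (7) and (9) give
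$$
|E|'\le-c_0|E|/\lambda+C_0(1+\ell),\qquad \ell(s)\le C_0\Big(1+\int_0^s|E|/\lambda\Big).
$$
Integrate the first inequality and insert the result into the second. Gronwall's inequality then gives
$$
\ell\le C_0,\qquad |E|\le C_0(e^{-c_0s/\lambda}+\lambda)\qquad(s\le s_0).
\tag{12}
$$
In particular, $\Lambda|E|^2\le C_0$ at $s_0$.

For $s\ge s_0$, put $\vartheta=e^{-s_0}+n^{-\varepsilon/8}$. By (8) and (9), $|w|\le C(1+\vartheta M)B$. Integrating (11) and using (7) gives
$$
\Lambda|E|^2+\int_{s_0}^s|\beta|^2\le(C_0+C\vartheta M)^2B(s)^2 .
\tag{13}
$$
Split the integral defining $\ell$ into $[0,s_0]$ and intervals of length at most one. By Cauchy–Schwarz and $B(s-j)\le e^{-5j/4}B(s)$,
$$
\ell(s)\le C_0e^s+(C_0+C\vartheta M)B(s)\sum_{j\ge0}e^{j+1-5j/4}.
$$
After enlarging the constants, $\ell\le(C_0+C\vartheta M)B$.

Choose $s_0$ so that $C\vartheta\le1/2$ for large $n$, and then take $M=3C_0$. We get $\ell<MB$, so the flow reaches $\bar s$. Throughout $[0,\bar s]$,
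$$
|v|\le C\ell\le CB,\qquad \eta|v|\le Cn^{-\varepsilon/4},\qquad |\tilde v|\le Ce^{-\frac34(s-s_m)_+},
\tag{14}
$$
where $\tilde v=\sigma^\kappa v$.

### B.4 Predictions on the training inputs

The definitions and $\kappa\ge2$ imply
$$
\frac{B^2}{\Lambda}\le e^{\frac32(s-s_m)_+},\qquad \frac{1+\sigma^2B^2}{\Lambda}\le2e^{-s/2},\qquad \frac{\eta^2B^4}{\Lambda}\le\eta^2e^{2\kappa s}\le n^{-\varepsilon/2}.
$$
Combining these with (8), (9) and (14) gives
$$|w|^2/\Lambda\le C(e^{-\Delta/2}+n^{-\varepsilon/2}).$$
Since $\Delta$ is $1$-Lipschitz, (10) implies $|E|\le C\mathcal E$. Also, $\theta_k$ is within $e^{-2\Delta}$ of the indicator of $s<s_k$. Hence
$$
\Big|F-\sum_{k\le k(s)}\Pi_ky\Big|\le C\mathcal E .
\tag{15}
$$

For $s_0\le s\le s_m$, (13) gives $|E|^2\le C/\Lambda_m\le Ce^{2(s-s_m)}$. Moreover, $|y-y^*|\le C/\Lambda_m$ at all times. Together with (12), $s\ge\lambda t$ and $\lambda\le e^{-s_m}$, this proves part (iii).

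### B.5 Predictions on all inputs

Expand $g$ to order $m-1$ in $\sigma$. By Lemma 1, the terms with $j<m$ lie in $\mathcal P_{m^-}$. By (6) and (14), the remainder contributes $O(\sigma^{\kappa+1}(1+|v|))=O(\sigma)$ to $f_t$. Linearizing $g_m$ at $\Theta_0$ gives, uniformly on $\mathcal X$,
$$
f_t(x)=q_t(x)+\nabla g_m(x,\Theta_0)\cdot\tilde v+O(\mathcal E),\qquad q_t\in\mathcal P_{m^-}.
\tag{16}
$$
By (A2), every $q\in\mathcal P_{m^-}$ satisfies
$$
\|q\|_{\mathcal X}\le C|q(X)| .
\tag{17}
$$

*Case $s\ge s_m$.* Here $\tilde v=O(\mathcal E)$ by (14). The sum in (15) equals $p_{k(s)}(X)$. Applying (17) to $q_t-p_{k(s)}$ proves part (ii).

*Case $s<s_m$.* By (5), the component of $v$ orthogonal to the row space of $R_0$ has norm at most
$$\int_0^se^{\iota(s-r)}\,\|R-R_0\|\,|\beta|\,dr,$$
where $R$ and $\beta$ are evaluated at slow time $r$. Split the integral at $s/2$. By (6) and (14), it is at most
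$$
Ce^{s/2}\ell(s/2)+C(e^{-s/2}+n^{-\varepsilon/4})\ell(s)\le C\mathcal E\,e^{\kappa s}.
$$
On the other hand, (6) and (15) give
$$
R_0\tilde v=\sigma^\kappa G+O(\mathcal E)=\sigma^\kappa D^{-1}F+O(\mathcal E)=\Pi_my+O(\mathcal E).
$$
Therefore
$$
\tilde v=R_0^+\Pi_my+O(\mathcal E).
\tag{18}
$$

Consider the polynomial
$$\psi_n(x)=\nabla g_m(x,\Theta_0)\cdot R_0^\top(R_0R_0^\top)^{-1}\Pi_my .$$
It depends on $\Theta_0$ only through the inner products in Lemma 4. By that lemma and Lemma 2(b), it is within $Cn^{-1/4}$ of a deterministic $\psi\in\mathcal P_m$.

Since $\Pi_m\psi_n(X)=\Pi_my$, the same identity holds for $\psi$. By (A2), exactly one element of $\psi+\mathcal P_{m^-}$ interpolates $y$. We define $p_m$ to be this element. If $\Pi_my=0$, then $\psi=0$ and $p_m=p_{m^-}$.

By (16) and (18), $f_t-p_m$ is within $O(\mathcal E)$ of $\mathcal P_{m^-}$. By (15), it is $O(\mathcal E)$ on $X$. Inequality (17) completes the proof of part (ii).

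### B.6 The initial phase

For $s\le1$, (12) gives $|v|+\ell\le C$ and $|F-y|\le C(e^{-ct}+\lambda)$. Since $R(1,\Theta_0)=J(\Theta_0)$, we have $\|R-J(\Theta_0)\|\le C(s+\eta)$. By (5), $v$ is within $C(s+\eta)$ of the row space of $J(\Theta_0)$.

Lemmas 2 and 3 also give, uniformly on $\mathcal X$,
$$f_t(x)=f(x;\Theta_0)+\nabla f(x;\Theta_0)\cdot v+O(s+\eta).$$
Evaluating on $X$ shows that
$$v=J(\Theta_0)^+\big(y-f(X;\Theta_0)\big)+O(e^{-ct}+\lambda+s+\eta).$$
Since $\eta\le n^{-\varepsilon/4}$, part (i) follows. ∎

## C. Full Proof of Corollary 1

Regard $\nabla g_k(x,\cdot)$ as an element of the Hilbert space of square-integrable vector fields under the law of $\Theta_0$. The inner products in this space are the expectations in Lemma 4. Hence $\psi$ is the limit of $\langle\nabla g_m(\cdot),\bar v\rangle$, where $\bar v$ has minimal norm subject to
$$
\Pi_k\langle\nabla g_k(X),\bar v\rangle=0\quad(k<m),\qquad \Pi_m\langle\nabla g_m(X),\bar v\rangle=\Pi_my .
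$$
The available degrees are now the odd integers. By Lemma 1, $g_k$ is a nonzero multiple of $T_k$ modulo $\mathcal P_{k^-}$. By (A2), the constraints for $k<m$ therefore say that $\langle\nabla T_k,\bar v\rangle\in\mathcal P_{k^-}$.

With $\mathrm{He}_k$ the monic Hermite polynomial, define
$$
H_k(x)=n^{-1/2}\sum_i\bar c_i\,|\bar x|^k\,\mathrm{He}_k\Big(\frac{w_i\cdot\bar x}{|\bar x|}\Big).
$$
The difference $H_k-T_k$ is a linear combination of the functions $|\bar x|^{2j}T_{k-2j}$ with $j\ge1$. Multiplication by $|\bar x|^{2j}$ maps $\mathcal P_{(k-2j)^-}$ into $\mathcal P_{k^-}$. By induction, the lower constraints are equivalent to $\langle\nabla H_k,\bar v\rangle\in\mathcal P_{k^-}$ for $k<m$. Under these constraints,
$$\langle\nabla T_m,\bar v\rangle\equiv\langle\nabla H_m,\bar v\rangle\pmod{\mathcal P_{m^-}}.$$

The variable $H_k(x)$ lies in the Gaussian chaos of order $k+L$, and $\mathbb E\bar c_i^2=1$. Thus, for every $n$,
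$$
\langle\nabla H_j(x),\nabla H_k(x')\rangle=\mathbf 1_{j=k}\,(k+L)\,k!\,(1+x\cdot x')^k .
$$
The lower constraints are homogeneous and involve only directions orthogonal to the fields $\nabla H_m(x)$. The minimizer therefore lies in the span of those fields.

On this span, $\|\bar v\|^2$ is proportional to the squared norm of $\langle\nabla H_m,\bar v\rangle=\sum_\nu c_\nu x^\nu$ in the reproducing kernel space of $(1+x\cdot x')^m$. By the multinomial theorem, that squared norm is
$$\frac1{m!}\sum_{|\nu|\le m}\nu!\,(m-|\nu|)!\,c_\nu^2 .$$
Terms of degree at most $m-2$ do not affect the remaining constraint, and they are supplied freely in the definition of $p_m$. For the other terms, $(m-|\nu|)!=1$. This is the stated minimization problem. ∎

## D. Full Proofs of Theorems 2 and 3

We have $K(\Theta_t)=\sigma^{-2}DRR^\top D$. The same formula holds for $K(\sigma\Theta_0)$, with $R(\sigma,\Theta_0)$ in place of $R$. By (6) and (14), the two middle factors are comparable to $I$ and differ by $O(n^{-\varepsilon/4})$. This proves Theorem 2.

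For Theorem 3(i), observe that
$$\frac{|\Theta_t-\sigma\Theta_0|}{\sigma\sqrt n}=e^{\kappa(s-s_*)}|\tilde v| .$$
The upper bound follows from (14). In the stated range, $\Delta(s)\ge C_1$. Since $|R_0^+\Pi_my|\ge|\Pi_my|/C$, equation (18) gives the lower bound when $C_1$ and $n$ are large.

For Theorem 3(ii), the Taylor terms of $\phi$ of degree less than $m$ contribute an element of $V_{m^-}$ to $f(X;\Theta)$. The Taylor remainder is at most $C|z|^m$. If every neuron has norm at most $r$, then
$$|\Pi_mf(X;\Theta)|\le C\sqrt n\,r^{m+1}.$$
The assumed fit makes the left side at least $|\Pi_my|/2$. Hence $r\ge cn^{-1/(2(m+1))}=ce^{-s_*}$. ∎
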